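# Conditional lower bounds on the iteration complexity of Newton-type methods for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many iterations a Newton-type method needs on a semidefinite program when it has full access to the data. For every $\beta>0$, we encode any computation with $T$ steps and $k$ bits of memory as a normalized, strictly feasible semidefinite program of order $n\le k^{O(1)}T^{2+2\beta}$. Every solution of accuracy $k^{-O(1)}T^{-1-\beta}$ reveals the result of the computation. This reduction is unconditional and shows that semidefinite programming is P-hard at inverse polynomial accuracy. We apply it to finite-precision methods whose iterations have polynomial work and polylogarithmic parallel depth, as semismooth Newton, interior point and splitting iterations do. Assume that small-memory computations admit no general polynomial parallel speedup, which follows from the usual assumption behind time-lock puzzles. Then an iteration bound $\widetilde{\mathcal O}(n^{\theta_1}\varepsilon^{-\theta_2})$ for residual $\varepsilon$ requires $2\theta_1+\theta_2\ge1$. Under this assumption, the exponents in the interior point bound $\widetilde{\mathcal O}(\sqrt n)$ and the first-order bound $\mathcal O(1/\varepsilon)$ are both optimal.

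## 1 Introduction

This paper concerns the number of iterations needed to solve the semidefinite programming (SDP) problem

$$\min\ \langle C,X\rangle\quad\text{s.t.}\quad \mathcal A(X)=b,\quad X\in\mathbb S^n_+, \tag{1}$$

where $\mathcal A:\mathbb S^n\to\mathbb R^m$ is linear. Deng, Hu, Deng and Wen (2025) solve (1) and its composite extensions by applying a semismooth Newton method to a monotone system. For (1) and a penalty parameter $\sigma>0$, this system is $F(y,X)=0$ with

$$F(y,X)=\Big(\mathcal A(\widehat X)-b,\ \tfrac1\sigma(X-\widehat X)\Big),\qquad \widehat X=\Pi_{\mathbb S^n_+}\big(X+\sigma(\mathcal A^*y-C)\big). \tag{2}$$

They give the bound $\widetilde{\mathcal O}(\varepsilon^{-3/2})$ for reaching $\|F\|^2\le\varepsilon$, while their runs on large benchmarks often take fewer than a hundred iterations. One may therefore hope that some method of this kind has a much better guarantee than interior point and first-order methods. We show that a polynomial improvement over either would speed up every sequential computation that uses little memory.

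### 1.1 Literature review

Path-following methods take $\widetilde{\mathcal O}(\sqrt n)$ Newton steps (Nesterov and Nemirovskii, 1994; Alizadeh, 1995). Song and Zhang (2026a,b) obtain $\widetilde{\mathcal O}(\sqrt m)$ steps and reduce the cost of a step, but the count remains $\widetilde{\mathcal O}(\sqrt n)$ for $m\ge n$. On normalized data, first-order methods reach residual $\varepsilon$ in $\mathcal O(1/\varepsilon)$ steps (Beck and Teboulle, 2009; Yoon and Ryu, 2021). Fast local convergence is known under increasingly weak regularity conditions (Feng, Ding and Li, 2025; Mohammad-Nezhad, Sampourmahani and Terlaky, 2026). Our question includes the time needed to enter that local phase.

Known iteration lower bounds restrict the method. Some concern interior point trajectories (Todd and Ye, 1996; Deza, Nematollahi and Terlaky, 2008). Others hide the data behind an oracle (Ouyang and Xu, 2021). They do not cover a solver that reads $\mathcal A$, reformulates the problem and leaves the central path.

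Parallel complexity avoids these restrictions. Linear programming is P-hard (Dobkin, Lipton and Reiss, 1979), even when the objective is only approximated (Serna, 1991). However, the usual gate constraints let a feasibility error double at each layer. Those arguments therefore need exact feasibility or an exponentially small residual.

The closest earlier work is on no-signaling proofs (Kalai, Raz and Rothblum, 2014). There, an error-correcting encoding of the state keeps errors from multiplying. It yields hardness of linear programming through reductions of quasi-polynomial size (Kalai, Raz and Regev, 2016). We use the same principle, but need a reduction of nearly quadratic size. Extracting parallel time exponents from the size of a reduction goes back to Condon (1994).

Our encoding places the fingerprints of Buhrman, Cleve, Watrous and de Wolf (2001) in moment matrices (Lasserre, 2001). Its size is controlled by derandomized squaring (Rozenman and Vadhan, 2005) and the bias amplification of Ta-Shma (2017). Jeronimo, Mittal, Roy and Wigderson (2022) extended the latter to operators. Section 3.1 adapts these constructions and is included for completeness.

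### 1.2 Contributions

(1) We encode $T$ steps of a computation on $k$ bits in an SDP whose order $n$ and required accuracy $\varepsilon$ satisfy $\max\{\sqrt n,1/\varepsilon\}\le k^{c}T^{1+\beta}$ (Theorem 1). Here $\beta>0$ is arbitrary and $c$ depends only on $\beta$. The instance satisfies primal and dual Slater conditions and has a strictly complementary solution. The main step is to make the distance property of a nearly optimal code hold for every point of a small semidefinite relaxation.

(2) It follows that normalized SDP is P-hard at inverse polynomial accuracy (Corollary 1). We are not aware of an earlier polynomial-size reduction with this property.

(3) Under the sequentiality assumption of Section 2.3, a method with parallelizable finite-precision iterations can have the bound $\widetilde{\mathcal O}(n^{\theta_1}\varepsilon^{-\theta_2})$ only if $2\theta_1+\theta_2\ge1$ (Theorem 2). Known methods attain all these exponents. In the same setting, the best dimension-independent exponent for $\|F\|^2\le\varepsilon$ is $1/2$ (Corollary 2).

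The iteration bounds are conditional. An unconditional bound for this class of methods would separate P from NC, the class of problems solvable with polynomial work and polylogarithmic depth.

### 1.3 Notation

For vectors and SDP variables, $\|\cdot\|$ is the Euclidean or Frobenius norm. The operator norm is $\|\cdot\|_2$, and a contraction is an operator of norm at most one. The unit vectors of $\mathbb F_2^k$ are $e_1,\dots,e_k$, and $e_0=0$. We write $\chi_g(z)=(-1)^{\langle g,z\rangle}$ and denote the restriction of $z$ to an index set $I$ by $z|_I$. Lists may contain repetitions, and $\mathbb E$ denotes a uniform average. The notation $\widetilde{\mathcal O}$ hides powers of $\log(n/\varepsilon)$. Circuits are Boolean with fan-in two.

### 1.4 Organization

Section 2 fixes the instances, the methods and the assumption. Section 3 constructs the SDP. Section 4 analyzes its approximate solutions and derives the lower bounds. Section 5 concludes.

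## 2 Preliminaries

We first specify the setting of the lower bounds and then recall two facts on expanders.

### 2.1 Instances and accuracy

Let $\mathcal P_n$ be the set of instances of (1) with the following properties.

- We have $C=0$, $m\le n^2$ and $\|\mathcal A\|_2\le1$.
- The data are rational with $\mathcal O(\log n)$ bits per entry, for a fixed sufficiently large implied constant.
- Some feasible $X_*$ satisfies $\|X_*\|\le1$ and $X_*\succeq n^{-2}I$.
- The identity matrix lies in the range of $\mathcal A^*$.

The last two properties give the primal and dual Slater conditions. The pair $(y,X)=(0,X_*)$ is a strictly complementary solution.

**Definition 1.** A symmetric matrix $X$ is an *$\varepsilon$-solution* if $\operatorname{dist}(X,\mathbb S^n_+)\le\varepsilon$ and $\|\mathcal A(X)-b\|\le\varepsilon$.

By (2) and $\|\mathcal A\|_2\le1$,

$$\|F(y,X)\|\le\frac{\varepsilon}{1+\sigma}\quad\Longrightarrow\quad X\text{ is an }\varepsilon\text{-solution}. \tag{3}$$

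### 2.2 The class of methods

**Definition 2.** A *parallel iterative method* consists, for each $n$ and $\varepsilon$, of an initialization, a sequence of iterations and an output map. Each of them reads all the data and the stored state. Each is a circuit of size $(n/\varepsilon)^{O(1)}$ and depth $\log^{O(1)}(n/\varepsilon)$, with constants independent of the iteration. The method is *uniform* if these circuits are uniform in the usual sense of NC.

Matrix products and rational linear systems are computable in NC (Berkowitz, 1984). So are polynomial roots to polynomially many bits (Neff, 1994), and hence the eigenvalues and spectral projectors of a symmetric matrix.

One iteration may thus project onto $\mathbb S^n_+$, form a generalized Jacobian, solve polynomially many Newton systems, threshold eigenvalues and select the best trial point. The systems may belong to any polynomial-size reformulation computable in this way. The definition covers semismooth Newton, smoothing Newton, interior point and ADMM iterations, provided the state is rounded to polynomially many bits. For a method with nonlinear subproblems, the inner iterations are counted.

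### 2.3 Sequential computations

A *program* with $T$ steps and $k\ge3$ bits consists of three-element sets $I_t\subseteq\{1,\dots,k\}$ and tables $\varphi_t:\mathbb F_2^{I_t}\to\mathbb F_2^k$. On input $z^0$ it computes

$$\alpha^t=z^{t-1}|_{I_t},\qquad z^t=z^{t-1}+\varphi_t(\alpha^t),\qquad t=1,\dots,T. \tag{4}$$

To *evaluate* the program is to find $z^T$ from its description and input. Overwriting one bit with a Boolean function of two others is one step, so every circuit is such a program.

**Assumption 1.** There are no constants $\kappa,c>0$ such that, for all $T$ and $k$, programs with $T$ steps and $k$ bits can be evaluated by a circuit of size $(kT)^c$ and depth $k^cT^{1-\kappa}$.

This is a worst-case form of the assumption used for time-lock puzzles and verifiable delay functions (Rivest, Shamir and Wagner, 1996; Boneh, Bonneau, Bünz and Fisch, 2018). For example, $t$ successive squarings modulo an $\ell$-bit integer form a program with $t\ell^{O(1)}$ steps and $\ell^{O(1)}$ bits. Suppose Assumption 1 failed with some $\kappa<1$, and let $t$ be a sufficiently large power of $\ell$. Then polynomial-size circuits would perform these squarings in depth $t^{1-\kappa/2}$ for every modulus.

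### 2.4 Two facts on expanders

Let $J$ denote the operator that replaces a function on a finite set by its mean.

**Fact 1** (Gabber and Galil, 1981; Hoory, Linial and Wigderson, 2006, Section 8). For every $q$ there is an explicit $8$-regular undirected multigraph on $\mathbb Z_q^2$ whose transition matrix $G$ satisfies $\|G-J\|_2\le5\sqrt2/8$.

Taking even powers gives the form we use. If the number of vertices is a power of $4$ and $0<\lambda\le1/2$, there is a regular multigraph with $\|G-J\|_2\le\lambda$. Its degree is a power of $4$ between $4$ and $\lambda^{-O(1)}$.

**Fact 2** (Alon, Goldreich, Håstad and Peralta, 1992). For $N\ge1$ and $0<\lambda\le1/2$, there is an explicit list $H$ of at most $(2N/\lambda)^2$ vectors in $\mathbb F_2^N$ such that $|\mathbb E_{h\in H}\chi_g(h)|\le\lambda$ for all $g\ne0$.

The characters diagonalize the operator $f\mapsto\mathbb E_{h\in H}f(\cdot+h)$, so this operator is within $\lambda$ of $J$. The two constructions use affine maps modulo $q$ and arithmetic in a field of size at most $2N/\lambda$. Both can be listed with work polynomial, and depth polylogarithmic, in their sizes.

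## 3 A semidefinite encoding of a computation

We represent a memory state $z$ by a rank-one matrix $\psi(z)\psi(z)^\top$. At each step, the SDP splits the current matrix into eight parts, one for each value of the three bits being read. It updates the parts and adds them again. We need a test vector for the true state on which every incorrect part has weight $\mathcal O(1/T)$. This must hold even if the part is not a mixture of actual states.

### 3.1 Cancelling products

Throughout this section, $2k$ is a power of $4$. A *word* is a sequence $\omega=(i_1,\dots,i_L)$ with letters in $\{0,\dots,k\}$. Given operators $Y_0=I,Y_1,\dots,Y_k$, put $Y_\omega=Y_{i_1}\cdots Y_{i_L}$.

**Definition 3.** A list $\mathcal W$ of words is *$\delta$-cancelling* if $\|\mathbb E_{\omega\in\mathcal W}Y_\omega\|_2\le\delta$ whenever $Y_1,\dots,Y_k$ are symmetric contractions on a Euclidean space $\mathcal H$ and at least one of them equals $-I$.

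The operators need not commute. In the next two proofs, $\iota$ embeds $\mathcal H$ isometrically as the constant functions in $L^2(V;\mathcal H)$, where the finite set $V$ carries the uniform probability measure. Thus $J=\iota\iota^*$.

**Lemma 1.** There is an absolute constant $c_0$ such that, for $0<\lambda\le1/2$, some $\lambda$-cancelling list $\mathcal S$ has $|\mathcal S|\le(k/\lambda)^{c_0}$. Its size is a power of $4$, and its words have length at most $|\mathcal S|$.

*Proof.* Start with the one-letter words $1,\dots,k$ and $k$ copies of the word $0$. Their average operator is $\frac12I+\frac1{2k}\sum_{i=1}^kY_i$, with spectrum in $[0,1-1/k]$. This list is therefore $(1-1/k)$-cancelling.

Given a $\delta$-cancelling list, place on it a graph from Fact 1 with $\|G-J\|_2\le\nu$. Form a new list by concatenating the two words along each directed edge. Its average operator is $\iota^*\mathbf YG\mathbf Y\iota$, where $\mathbf Y$ acts as $Y_\omega$ at the vertex $\omega$.

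The operators $J$ and $G-J$ act on orthogonal subspaces. Hence $G=(1-\nu)J+\nu G'$, where $G'=J+(G-J)/\nu$ is a contraction. The new list is thus $\delta'$-cancelling with

$$\delta'=(1-\nu)\delta^2+\nu .$$

First use $\nu=1/20$. While $\delta>1/4$, we have $1-\delta'\ge1.18(1-\delta)$. After $\mathcal O(\log k)$ rounds, the list is $1/4$-cancelling and has size $k^{O(1)}$.

Next set $\delta_j=2^{-2^j-1}$, so that $\delta_0=1/4$. A round with $\nu=\delta_j^2$ improves the bound from $\delta_j$ to $2\delta_j^2=\delta_{j+1}$. Stop when $\delta_j\le\lambda$. The degrees used in this phase have product $\lambda^{-O(1)}$.

Every round doubles the word length and at least quadruples the size. This proves the length bound. $\square$

The exponent $c_0$ would suffice for P-hardness. The square-root bound requires an exponent of $1/\delta$ close to $2$.

**Lemma 2.** For every $\beta>0$ there is $c$ such that, for $0<\delta\le1/2$, some $\delta$-cancelling list contains at most $k^c\delta^{-2-2\beta}$ letters in total.

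*Proof.* Fix an integer $s\ge\max\{2,(2c_0+3)/(2\beta)\}$ and put $r=s(s+1)-1$. Let $\lambda$ be the largest power of $1/2$ with $2^r\lambda^{s^2}\le\delta$. Take $\mathcal S$ from Lemma 1. Identify $V=\mathcal S^s$ blockwise with $\mathbb F_2^N$, where $N=s\log_2|\mathcal S|$, and take $H$ from Fact 2.

Let $\pi(v_1,\dots,v_s)=(v_2,\dots,v_s,v_1)$. For $v^0\in V$ and $h_1,\dots,h_r\in H$, define $v^j=\pi(v^{j-1})+h_j$. The list $\mathcal W$ consists of the concatenations $v^0_1v^1_1\cdots v^r_1$ over all these choices.

On $L^2(V;\mathcal H)$, define

$$(\mathbf Yf)(v)=Y_{v_1}f(v),\qquad (Gf)(v)=\mathbb E_{h\in H}f(\pi(v)+h),\qquad E=G-J .$$

Then $\|\mathbf Y\|_2\le1$, $\|E\|_2\le\lambda$ and

$$\mathbb E_{\omega\in\mathcal W}Y_\omega=\iota^*\mathbf Y(G\mathbf Y)^r\iota . \tag{5}$$

Put $\bar Y=\mathbb E_{\omega\in\mathcal S}Y_\omega$ and $B_j=\iota^*\mathbf Y(E\mathbf Y)^j\iota$. Fix $j<s$ and condition on $h_1,\dots,h_j$. The words $v_1^0,\dots,v_1^j$ are translates of distinct blocks of $v^0$, so they are independent and uniform. It follows that

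$$\iota^*\mathbf Y(G\mathbf Y)^j\iota=\bar Y^{j+1},\qquad 0\le j<s .$$

For $1\le j<s$, substitute $E=G-\iota\iota^*$ in $B_j$. Each of the $2^j$ terms equals $\pm\bar Y^{j+1}$, and the signs cancel. Hence $B_j=0$ in this range. We also have $\|B_0\|_2\le\lambda$, and $\|B_j\|_2\le\lambda^j$ for $j\ge s$. In all cases,

$$\|B_j\|_2\le\lambda^{(j+1)s/(s+1)} .$$

Now substitute $G=\iota\iota^*+E$ in (5). Each of the $2^r$ terms is a product $B_{j_1}\cdots B_{j_l}$ with $\sum_i(j_i+1)=r+1=s(s+1)$. The norm of (5) is therefore at most $2^r\lambda^{s^2}\le\delta$.

The number of letters is at most $(r+1)|\mathcal S|^{s+1}(2N/\lambda)^{2r}$. Since $s$ is fixed, $(2N)^{2r}=\mathcal O(k/\lambda)$. The number of letters is thus at most

$$k^{O(1)}\lambda^{-2s^2-(2c_0+3)s}\le k^{O(1)}\lambda^{-(2+2\beta)s^2}.$$

The choice of $\lambda$ gives $\lambda^{-s^2}<2^{r+s^2}/\delta$, which completes the proof. $\square$

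### 3.2 Fingerprints in a moment relaxation

For $\Gamma\subseteq\mathbb F_2^k$, a *moment matrix* is a matrix $M=(\mu(g+h))_{g,h\in\Gamma}$ for some real function $\mu$. Given a probability vector $p\in\mathbb R^\Gamma$, write

$$\psi(z)=(\chi_g(z))_{g\in\Gamma},\qquad D(z)=\operatorname{Diag}(\psi(z)),\qquad u(z)=D(z)p .$$

Then $D(z)D(z')=D(z+z')$, $\langle u(z),\psi(z)\rangle=1$ and $\|u(z)\|=\|p\|$. The next lemma says that a positive semidefinite moment matrix that is wrong about one bit of $z$ has little weight on $u(z)$.

**Lemma 3.** For every $\beta>0$ there is $c$ with the following property. If $2^{-k}\le\eta\le1/4$, there are a set $\Gamma\supseteq\{e_0,\dots,e_k\}$ of size $d\le k^c\eta^{-1-\beta}$ and a probability vector $p\in\mathbb R^\Gamma$ such that:

(i) If $M=(\mu(g+h))\succeq0$ and $\mu(e_i)=-(-1)^{z_i}\mu(0)$ for some $i\ge1$, then $u(z)^\top Mu(z)\le\eta\,\mu(0)$.

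(ii) We have $1/d\le\|p\|^2\le2\eta$.

*Proof.* Take $\mathcal W$ from Lemma 2 with $\delta=\sqrt\eta$. For a word $\omega=(i_1,\dots,i_L)$, let $g(\omega)=e_{i_1}+\dots+e_{i_L}$. Let $\Omega$ contain $0$ and the sums $g(\omega')$ of all suffixes $\omega'$ of words in $\mathcal W$. Put $\Gamma=\Omega+\{e_0,\dots,e_k\}$, and let $p$ be the distribution of $g(\omega)$ for uniform $\omega\in\mathcal W$. The bound on $d$ follows from Lemma 2.

For (i), note that $D(z)MD(z)$ is the moment matrix of $g\mapsto\chi_g(z)\mu(g)$. We may therefore assume $z=0$. Choose vectors $v_g$ with $\langle v_g,v_h\rangle=\mu(g+h)$, and let $\mathcal H=\operatorname{span}\{v_g:g\in\Omega\}$.

For each $j$, the families $(v_g)_{g\in\Omega}$ and $(v_{g+e_j})_{g\in\Omega}$ have the same Gram matrix. Hence $v_g\mapsto v_{g+e_j}$ defines a linear isometry with domain $\mathcal H$. Let $Y_j$ be this isometry followed by the orthogonal projection onto $\mathcal H$. It is a contraction, and it is symmetric because

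$$\langle Y_jv_g,v_h\rangle=\mu(g+h+e_j),\qquad g,h\in\Omega .$$

Moreover, $\|v_{g+e_i}+v_g\|^2=2\mu(0)+2\mu(e_i)=0$, so $Y_i=-I$.

Apply the letters of $\omega\in\mathcal W$ to $v_0$ from right to left. All suffix sums lie in $\Omega$, so the projections have no effect and $Y_\omega v_0=v_{g(\omega)}$. Consequently,

$$p^\top Mp=\big\|\mathbb E_{\omega\in\mathcal W}Y_\omega v_0\big\|^2\le\eta\|v_0\|^2=\eta\,\mu(0).$$

For (ii), let $z\neq0$ and apply (i) to $\psi(z)\psi(z)^\top$ with the test vector $u(0)=p$. This gives $\langle p,\psi(z)\rangle^2\le\eta$. By Parseval's identity,

$$\|p\|^2=2^{-k}\sum_z\langle p,\psi(z)\rangle^2\le2^{-k}+\eta\le2\eta .$$

The lower bound is the Cauchy–Schwarz inequality. $\square$

### 3.3 The semidefinite program

Consider a program (4). By adding idle steps and unused bits, we arrange that $T\ge36$ is a perfect square, $2k$ is a power of $4$, and $2^k\ge100T$. Apply Lemma 3 with

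$$\eta=\frac1{100T}.$$

Part (ii) gives $d\ge50T$.

For $\alpha\in\mathbb F_2^{I_t}$, let $\mathcal M_{t,\alpha}$ be the subspace of matrices of the form

$$M_{gh}=(-1)^{\langle(g+h)|_{I_t},\,\alpha\rangle}\,f\big((g+h)|_{I_t^c}\big),\qquad g,h\in\Gamma, \tag{6}$$

where $f$ is any real function. These are moment matrices with $\mu(e_i)=(-1)^{\alpha_i}\mu(0)$ for $i\in I_t$. The subspace contains $\psi(z)\psi(z)^\top$ whenever $z|_{I_t}=\alpha$. Its orthogonal projector $\Pi_{t,\alpha}$ takes signed averages over entries with the same value of $(g+h)|_{I_t^c}$.

The variable $X$ has order $n=8Td$, with diagonal blocks $X_{t,\alpha}\in\mathbb S^d$. Put $D_{t,\alpha}=D(\varphi_t(\alpha))$. Besides $X\succeq0$, we impose

$$X_{t,\alpha}-\Pi_{t,\alpha}X_{t,\alpha}=0\quad\text{for all }t,\alpha, \tag{7}$$

$$\sum_\alpha\operatorname{diag}(X_{t,\alpha})=\mathbf 1\quad\text{for all }t, \tag{8}$$

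$$\sum_\alpha X_{1,\alpha}=\psi(z^0)\psi(z^0)^\top,\qquad \sum_\alpha X_{t,\alpha}=\sum_\alpha D_{t-1,\alpha}X_{t-1,\alpha}D_{t-1,\alpha}\quad(t\ge2). \tag{9}$$

List these equations entry by entry as $\mathcal A^\circ(X)=b^\circ$. There are at most $10Td^2\le n^2$ of them. By the Cauchy–Schwarz inequality, the three groups have squared operator norms at most $1$, $8$ and $32$. Hence $\|\mathcal A^\circ\|_2\le7$.

The computation itself gives a feasible matrix $X^\circ$. It has $X^\circ_{t,\alpha^t}=\psi(z^{t-1})\psi(z^{t-1})^\top$, and all its other blocks vanish. Its norm is $d\sqrt T$.

To normalize the instance and obtain strict feasibility, put

$$R=2d\sqrt T,\qquad \mathcal A=\tfrac17\mathcal A^\circ,\qquad b=\frac{b^\circ+\mathcal A^\circ(I)/d}{7R},\qquad C=0 . \tag{10}$$

Forming these data does not require running the program.

## 4 Complexity analysis

We first show that errors accumulate additively along (9). We then complete the reduction and derive the iteration bounds.

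### 4.1 Propagation of errors

The following is a version of Lemma 3 for blocks that satisfy (7) only approximately.

**Lemma 4.** Let $Z\in\mathbb S^d_+$ and $e=\|Z-\Pi_{t,\alpha}Z\|$. For every $z$,

$$u(z)^\top Zu(z)\le\frac{\operatorname{tr}Z}{d}+\sqrt{2\eta}\,e . \tag{11}$$

If $z|_{I_t}\ne\alpha$, then

$$u(z)^\top Zu(z)\le\eta\Big(\frac{\operatorname{tr}Z}{d}+4e\Big). \tag{12}$$

*Proof.* Write $u=u(z)$ and $M=\Pi_{t,\alpha}Z$, with $f$ as in (6). All diagonal entries of $M$ equal $f(0)$. Since $Z\succeq0$ and $|u_g|=p_g$,

$$u^\top Zu\le\Big(\sum_gp_g\sqrt{Z_{gg}}\Big)^2\le\sum_gp_gZ_{gg}=\frac{\operatorname{tr}Z}{d}+\sum_g\Big(p_g-\frac1d\Big)\big(Z_{gg}-f(0)\big).$$

The last sum is at most $\|p\|e$, which proves (11).

For (12), let $\gamma$ range over the distinct restrictions $g|_{I_t^c}$ with $g\in\Gamma$. Then $M=UKU^\top$, where

$$K_{\gamma\gamma'}=f(\gamma+\gamma'),\qquad U_{g\gamma}=\begin{cases}(-1)^{\langle g|_{I_t},\alpha\rangle},& g|_{I_t^c}=\gamma,\\ 0,&\text{otherwise.}\end{cases}$$

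Up to conjugation by a diagonal sign matrix, $K$ is a principal submatrix of $M$. Since $M\succeq-eI$, we get $K+eI\succeq0$. Thus $M'=M+eUU^\top$ is positive semidefinite. It has the form (6), with $f(0)$ increased by $e$.

Some $i\in I_t$ has $z_i\ne\alpha_i$, so Lemma 3(i) applies to $M'$. Therefore

$$u^\top Zu\le u^\top Mu+e\|p\|^2\le u^\top M'u+2\eta e\le\eta\big(f(0)+3e\big).$$

Finally, $f(0)=\operatorname{tr}M/d\le\operatorname{tr}Z/d+e$. $\square$

**Proposition 1.** Let $X\succeq0$ and $\|\mathcal A^\circ(X)-b^\circ\|\le\sqrt T$. Then, for every $t$,

$$\frac{\operatorname{tr}X_{t,\alpha^t}}d\ge0.72,\qquad \sum_{\alpha\ne\alpha^t}\frac{\operatorname{tr}X_{t,\alpha}}d\le0.43 .$$

*Proof.* Let $e_{t,\alpha}$ and $q_t$ be the norms of the residuals in (7) and (9). Their squares sum to at most $T$. From (8) and $d\ge50T$,

$$\sum_\alpha\frac{\operatorname{tr}X_{t,\alpha}}d\le1+\sqrt{T/d}\le1.15 . \tag{13}$$

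Write $u_t=u(z^t)$. We track the weight of the true state in the correct block,

$$a_0=1,\qquad a_t=u_{t-1}^\top X_{t,\alpha^t}u_{t-1}.$$

Evaluate the $t$-th equation of (9) as a quadratic form at $u_{t-1}$. For $t=1$, its right-hand side gives $a_0$. For $t\ge2$, the term with $\alpha=\alpha^{t-1}$ gives $a_{t-1}$, because $D_{t-1,\alpha^{t-1}}u_{t-1}=u_{t-2}$. The other terms are nonnegative. Since $\|u_{t-1}\|^2\le2\eta$,

$$\sum_\alpha u_{t-1}^\top X_{t,\alpha}u_{t-1}\ge a_{t-1}-2\eta q_t .$$

Bound the terms with $\alpha\ne\alpha^t$ by (12) and (13). This yields

$$a_t\ge a_{t-1}-\eta\Big(1.15+2q_t+4\sum_\alpha e_{t,\alpha}\Big).$$

By the Cauchy–Schwarz inequality,

$$\sum_{t=1}^T\Big(2q_t+4\sum_\alpha e_{t,\alpha}\Big)\le\sqrt{(4+8\cdot16)T}\,\sqrt T\le11.5\,T .$$

Hence $a_t\ge1-12.65\,\eta T\ge0.87$ for all $t$. Now (11) and $e_{t,\alpha^t}\le\sqrt T$ give

$$\frac{\operatorname{tr}X_{t,\alpha^t}}d\ge0.87-\sqrt{2\eta T}\ge0.72 .$$

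The second claim follows from (13). $\square$

### 4.2 The reduction

**Theorem 1.** For every $\beta>0$ there is $c$ with the following property. From a program with $T$ steps and $k$ bits and an input $z^0$, one can compute in NC an instance in $\mathcal P_n$ and an accuracy $\varepsilon\ge1/n$ such that

$$\max\{\sqrt n,\,1/\varepsilon\}\le k^cT^{1+\beta}.$$

The state $z^T$ can be recovered in NC from any $\varepsilon$-solution. The numbers $n$ and $\varepsilon$ depend only on $T$, $k$ and $\beta$. The input $z^0$ enters only through $b$.

*Proof.* Take the instance (10), using $\beta/2$ in Lemma 3, and put $\varepsilon=1/(56d)$.

*Size.* The padding replaces $T$ by $\mathcal O(T)$ and $k$ by $\mathcal O(k+\log T)$. In terms of the original parameters, $56d\le k^cT^{1+\beta}$ for a suitable $c$. From here on, $T$ denotes the padded value. The inequalities $d\ge50T$ and $T\ge36$ give $n=8Td\le d^2$ and $\varepsilon\ge1/n$.

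*Membership in $\mathcal P_n$.* We have $\|\mathcal A\|_2\le1$. The matrix $X_*=(X^\circ+I/d)/R$ is feasible. Since $\|I/d\|=\sqrt{8T/d}\le0.4$, it satisfies

$$\|X_*\|\le\frac{d\sqrt T+0.4}{R}\le1,\qquad X_*\succeq\frac{I}{dR}\succeq n^{-2}I .$$

The left-hand sides of (8) sum to $\operatorname{tr}X$, so $I$ is in the range of $\mathcal A^*$. The projectors $\Pi_{t,\alpha}$ average over disjoint classes of at most $d^2$ entries. All data therefore have $\mathcal O(\log n)$ bits.

*Construction in NC.* Lemma 1 uses $\mathcal O(\log(kT))$ rounds, each of which concatenates words along all edges in parallel. The walks in Lemma 2 have constant length and can be listed independently. All lists have polynomial total length. The suffix sums, the set $\Gamma$ and the projectors are obtained by parity computations, sorting and counting.

*Recovery.* Let $X$ be an $\varepsilon$-solution and put $X_+=\Pi_{\mathbb S^n_+}(X)$. Then $\|\mathcal A(X_+)-b\|\le2\varepsilon$, and

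$$\|\mathcal A^\circ(RX_+)-b^\circ\|\le14R\varepsilon+7\|I/d\|\le\tfrac12\sqrt T+2.8\le\sqrt T .$$

Thus Proposition 1 applies to $RX_+$. Replacing $X_+$ by $X$ changes each normalized block trace by at most $R\varepsilon/\sqrt d<0.01$. Hence $\alpha^t$ is the unique $\alpha$ with $R\operatorname{tr}(X_{t,\alpha})/d>1/2$.

These tests run in parallel for all $t$. Finally, $z^T=z^0+\sum_t\varphi_t(\alpha^t)$ is a parity computation. $\square$

**Corollary 1.** Finding a $(1/n)$-solution of an instance in $\mathcal P_n$ is P-hard under NC reductions. Unless $\mathrm P=\mathrm{NC}$, no uniform parallel iterative method does so in polylogarithmically many iterations.

*Proof.* The circuit value problem is P-complete (Ladner, 1975). A circuit is a program whose numbers of steps and bits are linear in its size. Apply Theorem 1 with $\beta=1$. $\square$

### 4.3 Iteration complexity

**Theorem 2.** Let $\theta_1,\theta_2\ge0$. Suppose that a parallel iterative method finds an $\varepsilon$-solution of every instance in $\mathcal P_n$, for all $n$ and $1/n\le\varepsilon<1$, within $\widetilde{\mathcal O}(n^{\theta_1}\varepsilon^{-\theta_2})$ iterations. If $\kappa=1-2\theta_1-\theta_2$ is positive, then programs with $T$ steps and $k$ bits can be evaluated by polynomial-size circuits of depth $k^{O(1)}T^{1-\kappa/2}$.

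In particular, Assumption 1 implies

$$2\theta_1+\theta_2\ge1 .$$

The same conclusions hold for randomized methods that succeed with probability at least $2/3$.

*Proof.* Apply Theorem 1 with $\beta=\kappa/2$, and compose the reduction, the method and the recovery map. Since $n/\varepsilon$ is polynomial in $kT$, the resulting circuit has polynomial size. Its depth is at most

$$\big(k^cT^{1+\kappa/2}\big)^{1-\kappa}\log^{O(1)}(kT)\le k^{O(1)}T^{1-\kappa/2},$$

because $(1+\kappa/2)(1-\kappa)<1-\kappa/2$.

For a randomized method, run polynomially many independent copies in parallel and take the bitwise majority. A program and its input have a description of length $L=(kT)^{O(1)}$, and the error probability can be made smaller than $2^{-L}$. By a union bound, one choice of random bits works for all of them. Fix these bits in the circuit. $\square$

We now return to the semismooth system (2). For $\tau>0$, the regularized map $F_\tau(w)=F(w)+\tau w$ is strongly monotone. It has a unique zero and satisfies a global error bound, and all its generalized Jacobians are nonsingular. The second statement below shows that these properties do not remove the lower bound.

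**Corollary 2.** Let Assumption 1 hold, and fix $\sigma>0$ and $\theta\ge0$. Consider a parallel iterative method on the classes $\mathcal P_n$.

(i) If it always reaches $\|F(w)\|^2\le\varepsilon$ in $\widetilde{\mathcal O}(\varepsilon^{-\theta})$ iterations, then $\theta\ge1/2$.

(ii) If, given $\tau\in(0,1)$ as its accuracy parameter, it always reaches $\|F_\tau(w)\|\le\tau$ in $\widetilde{\mathcal O}(\tau^{-\theta})$ iterations, then $\theta\ge1$.

*Proof.* In case (i), (3) gives $\varepsilon$-solutions in $\widetilde{\mathcal O}(\varepsilon^{-2\theta})$ iterations. Apply Theorem 2.

For (ii), the point $w_*=(0,X_*)$ satisfies $F(w_*)=0$ and $\|w_*\|\le1$. The map $F$ is monotone, being the saddle operator of the convex–concave augmented Lagrangian (Deng et al., 2025, Section 2). Hence

$$\tau\|w-w_*\|^2\le\langle F_\tau(w)-\tau w_*,\,w-w_*\rangle\le2\tau\|w-w_*\| .$$

Thus $\|w\|\le3$ and $\|F(w)\|\le4\tau$. Take $\tau=\varepsilon/(4+4\sigma)$, and use (3) and Theorem 2. $\square$

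**Remark 1.** The exponents match known iteration counts. On $\mathcal P_n$, accelerated projected gradient applied to $\frac12\|\mathcal A(X)-b\|^2$ needs $\mathcal O(1/\varepsilon)$ iterations (Beck and Teboulle, 2009). Path following applied to

$$\min\{t:\ \|\mathcal A(X)-b\|\le t\le4,\ \|X\|\le2,\ X\succeq0\}$$

needs $\mathcal O(\sqrt n\log(n/\varepsilon))$ iterations (Nesterov and Nemirovskii, 1994). Moreover, $\min\{\sqrt n,1/\varepsilon\}\le n^{\theta_1}\varepsilon^{-\theta_2}$ whenever $2\theta_1+\theta_2\ge1$. For a general objective with $\|\mathcal A\|_2\le1$ and a zero of $F$ of bounded norm, the anchored extragradient method reaches $\|F\|^2\le\varepsilon$ in $\mathcal O(\varepsilon^{-1/2})$ iterations (Yoon and Ryu, 2021).

**Remark 2.** The bounds are compatible with local superlinear convergence. Once a bounded residual contracts by a fixed factor at every step, $\mathcal O(\log n)$ further steps reach accuracy $1/n$. Under Assumption 1, no parallel iterative method can guarantee entry into such a phase within $\mathcal O(n^{1/2-\kappa})$ iterations, for any $\kappa>0$.

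## 5 Conclusion

For computations with little memory, an SDP of order $n$ can carry out nearly $\sqrt n$ consecutive steps, and inverse polynomial accuracy suffices to read the result. Under Assumption 1, this determines the worst-case iteration exponents for finite-precision methods with parallelizable iterations. It applies even when the method reads all the data and both Slater conditions and strict complementarity hold.

The argument does not establish the factor $\log(1/\varepsilon)$ in the interior point bound. It also does not cover linear programming, since Lemma 3 relies on positive semidefiniteness. The instances are worst-case constructions and do not predict iteration counts on typical problems.
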